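# A Short Convergence Proof for Fixed-Horizon Temporal Difference Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of De Asis, Chan, Pitis, Sutton, and Graves that fixed-horizon Q-learning with linear function approximation converges with probability 1. Probability enters only once, to show that finitely many series converge, none of which involves the iterates. Adding the tails of these series to the error turns each horizon's update into a contraction with a vanishing perturbation. The proof needs no ODE approximation, Poisson equation, or separate boundedness argument. It also removes two hypotheses of the original theorem: a Lipschitz condition and an inequality between consecutive horizons. The same induction over horizons proves the companion theorem on general function approximation without its Lipschitz assumption.

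## 1 Fixed-horizon Temporal Difference Learning

*Temporal difference* (TD) methods (Sutton 1988) improve a prediction by moving it toward a target built from other predictions. When a value function supplies its own targets, its errors feed back into it. With function approximation and off-policy data, this feedback can make the weights diverge (Baird 1995).

*Fixed-horizon* TD methods keep one value function for each horizon $h=1,\dots,H$, and horizon $h$ takes its targets from horizon $h-1$. De Asis et al. (2020) developed these methods and gave a convergence theorem for linear fixed-horizon Q-learning (FHQ-learning). They explain the result by saying that the horizons settle one after another. Their proof, however, treats all horizons as one nonlinear system and appeals to a general stochastic approximation theorem.

In this paper, we turn their explanation into a proof. It consists of two short lemmas and an induction. The only outside theorem it uses is that a martingale bounded in $L^2$ converges almost surely.

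## 2 MDPs and Stochastic Approximation

Consider a Markov decision process (MDP) with a measurable state space, a finite action set, a transition kernel $p$, and a bounded measurable reward $r(s,a,s')$. A fixed behaviour policy $\pi$, with $\pi(a|s)>0$, generates a trajectory $S_0,A_0,S_1,A_1,\dots$ from any initial distribution.

As in De Asis et al., the chain $(S_t,A_t)$ is assumed to be *uniformly ergodic*. That is, its kernel $P$ has an invariant distribution $\mu$, and there are $K<\infty$ and $\rho\in(0,1)$ such that

$$
\Big|P^jF(s,a)-\int F\,d\mu\Big|\le K\rho^j \tag{1}
$$

for all $(s,a)$, all $j\ge0$, and all measurable $F$ with $|F|\le1$. We write $\mathbb E_\mu$ for expectation over a transition with $(s,a)\sim\mu$ and $s'\sim p(\cdot|s,a)$. The step sizes are deterministic numbers $\alpha_t\ge0$, not necessarily monotone, with

$$
\sum_t\alpha_t=\infty\qquad\text{and}\qquad\sum_t\alpha_t^2<\infty. \tag{2}
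$$

Algorithms in this setting are usually analysed through an ordinary differential equation (ODE). De Asis et al. take this route, following Melo and Ribeiro (2007). They build an augmented Markov chain, prove it uniformly ergodic, give a Lyapunov function, and solve a Poisson equation. They then invoke Theorem 17 of Benveniste, Métivier, and Priouret (1990), which supplies boundedness and convergence. Vivek and Bhatnagar (2021) treat tabular finite-horizon Q-learning with independent samples through the theorem of Borkar and Meyn (2000). Schmitt, Shawe-Taylor, and van Hasselt (2022) exploit the triangular structure of a related prediction method to prove convergence of its *expected* update.

More recent general theorems allow Markovian noise. Liu, Chen, and Zhang (2025) use rescaled iterates and compactness, and Liu, Xie, and Zhang (2026) use a Lyapunov function with a Poisson correction. Both restrict the step sizes beyond (2). Kara (2026) treats linear recursions using stopping times, a maximal inequality, and a separate proof of boundedness.

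The techniques closest to ours are older. Linear stochastic approximation was studied one sample path at a time by Walk and Zsidó (1989), Kouritzin (1996), and Kouritzin and Sadeghi (2015), and Lemma 2 below is a result of that kind. Its change of variables is a form of the *perturbed state* method (Kushner and Yin 2003); Chandak et al. (2026) use a related substitution. Lemma 1 is a case of the mixingale convergence theorem of McLeish (1975), and we prove it by the martingale approximation of Gordin (1969). Our contribution is to reduce FHQ-learning to these two elementary facts, in forms that can be proved in a few lines.

## 3 Fixed-horizon Q-learning

Let $\phi(s,a)\in\mathbb R^d$ be measurable features with Euclidean norm $\|\phi\|\le B$, and write $\phi_t=\phi(S_t,A_t)$. Horizon $h$ has weights $w^h\in\mathbb R^d$ and action-values $w^h\cdot\phi(s,a)$, with $w^0=0$ throughout. Fix $\gamma\ge0$. On a transition $(s,a,s')$, a weight vector $v$ supplies the target

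$$
y(v)=r(s,a,s')+\gamma\max_{a'}v\cdot\phi(s',a').
$$

Two maxima differ by at most the largest difference of their terms, so

$$
|y(v)-y(v')|\le\gamma B\|v-v'\|. \tag{3}
$$

Let $y_t(v)$ be the target on $(S_t,A_t,S_{t+1})$. From arbitrary initial weights, FHQ-learning performs

$$
w^h_{t+1}=w^h_t+\alpha_t\big(y_t(w^{h-1}_t)-w^h_t\cdot\phi_t\big)\phi_t,\qquad h=1,\dots,H. \tag{4}
$$

## 4 Convergence of Fixed-horizon TD

We begin with the main theorem, which concerns linear features, and then turn to its companion for general function approximators.

### 4.1 Linear Function Approximation

We assume that the features are linearly independent in $L^2(\mu)$, so that $C=\mathbb E_\mu[\phi\phi^T]$ is positive definite. This is the sense in which De Asis et al. use independence. Appendix B covers singular $C$.

**Proposition 1.** *The ODE system*

$$
\dot w^h=\mathbb E_\mu[y(w^{h-1})\phi]-Cw^h,\qquad h=1,\dots,H, \tag{5}
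$$

*has exactly one equilibrium $w_*$.*

*Proof.* As De Asis et al. observe, the equilibrium equations can be solved in order: $w^0_*=0$ and $w^h_*=C^{-1}\mathbb E_\mu[y(w^{h-1}_*)\phi]$. ∎

We use the ODE only to name the limit.

**Theorem 1.** *With probability 1, the iterates (4) satisfy $w^h_t\to w^h_*$ for every $h=1,\dots,H$.*

Theorem 1 of De Asis et al. has the same conclusion. It also assumes a compact state space, local Lipschitz continuity of (5), and the inequality

$$
\gamma^2\,\mathbb E_\mu\Big[\big(\max_{a'}w^h\cdot\phi(s',a')-\max_{a'}w^h_*\cdot\phi(s',a')\big)^2\Big]
<\mathbb E_\mu\Big[\big((w^{h+1}-w^{h+1}_*)\cdot\phi\big)^2\Big].
$$

We use none of these. Removing the inequality matters, because it fails at every $w$ with $w^{h+1}=w^{h+1}_*$.

The first lemma contains all of the probability in the proof.

**Lemma 1.** *Let $f(s,a,s')$ be bounded and measurable with $\mathbb E_\mu f=0$, and put $f_t=f(S_t,A_t,S_{t+1})$. Then $\sum_t\alpha_tf_t$ converges almost surely.*

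*Proof.* We may assume $|f|\le1$. Let $\mathcal F_t$ be generated by $S_0,A_0,\dots,S_t,A_t$. Applying (1) to $F(s,a)=\int f(s,a,s')\,p(ds'|s,a)$ gives $|\mathbb E[f_{t+j}\mid\mathcal F_t]|\le K\rho^j$. Define

$$
M_t=\sum_{k<t}\alpha_kf_k+\sum_{k\ge t}\alpha_k\,\mathbb E[f_k\mid\mathcal F_t].
$$

The second sum converges absolutely and is bounded by $\beta_t=K\sum_{j\ge0}\rho^j\alpha_{t+j}$. The triangle inequality in $\ell^2$ gives $\|\beta\|_2\le K\|\alpha\|_2/(1-\rho)<\infty$.

By the tower property, $M_t$ is a martingale. Its increments are bounded by the square-summable numbers $\alpha_t+\beta_t+\beta_{t+1}$, so it is bounded in $L^2$ and converges almost surely. Since $\beta_t\to0$, the first sum converges too. ∎

The second lemma is deterministic. It does not assume that the sequence $e_t$ is bounded.

**Lemma 2.** *Let $C$ be symmetric positive definite, let (2) hold, and suppose that*

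$$
e_{t+1}=e_t+\alpha_t\Delta_t,\qquad \Delta_t=\xi_t-C_te_t+\eta_t. \tag{6}
$$

*Assume that the vectors $\xi_t$ and matrices $C_t$ are bounded, that $\sum_t\alpha_t\xi_t$ and $\sum_t\alpha_t(C_t-C)$ converge, and that $\eta_t\to0$. Then $e_t\to0$.*

*Proof.* The idea is to add in advance all the noise that is still to come. Put

$$
u_t=\sum_{k\ge t}\alpha_k\xi_k,\qquad U_t=\sum_{k\ge t}\alpha_k(C_k-C),\qquad z_t=e_t+u_t-U_te_t.
$$

The tails $u_t$ and $U_t$ tend to zero. Taking differences,

$$
\begin{aligned}
z_{t+1}-z_t&=\alpha_t\big[\Delta_t-\xi_t+(C_t-C)e_t-U_{t+1}\Delta_t\big]\\
&=-\alpha_tCz_t+\alpha_t\big[\eta_t+C(z_t-e_t)-U_{t+1}\Delta_t\big].
\end{aligned}
$$

Now $\|z_t-e_t\|=o(1+\|e_t\|)$ and $\|\Delta_t\|=O(1+\|e_t\|)$, so the last bracket is $o(1+\|e_t\|)$. The first estimate also gives $(1+\|z_t\|)/(1+\|e_t\|)\to1$. Hence the bracket is $o(1+\|z_t\|)$.

Let $2\lambda$ be the least eigenvalue of $C$, and fix $\epsilon\in(0,1)$. Since $\alpha_t\to0$, the operator norm of $I-\alpha_tC$ is eventually $1-2\lambda\alpha_t$. So for all $t$ from some $t_0$ on,

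$$
\|z_{t+1}\|\le(1-2\lambda\alpha_t)\|z_t\|+\lambda\alpha_t\epsilon(1+\|z_t\|)
\le(1-\lambda\alpha_t)\|z_t\|+\lambda\alpha_t\epsilon.
$$

Subtracting $\epsilon$ and iterating gives

$$
\|z_t\|-\epsilon\le(\|z_{t_0}\|-\epsilon)\prod_{k=t_0}^{t-1}(1-\lambda\alpha_k).
$$

The product tends to zero because $\sum_k\alpha_k=\infty$. As $\epsilon$ was arbitrary, $z_t\to0$, and so $e_t=(I-U_t)^{-1}(z_t-u_t)\to0$. ∎

*Proof of Theorem 1.* We use induction on $h$, starting from $w^0_t=w^0_*=0$. By (4), the error $e_t=w^h_t-w^h_*$ satisfies (6) with

$$
C_t=\phi_t\phi_t^T,\qquad
\xi_t=\big(y_t(w^{h-1}_*)-w^h_*\cdot\phi_t\big)\phi_t,\qquad
\eta_t=\big(y_t(w^{h-1}_t)-y_t(w^{h-1}_*)\big)\phi_t.
$$

Both $C_t-C$ and $\xi_t$ are fixed bounded functions of the transition $(S_t,A_t,S_{t+1})$. They have mean zero under $\mathbb E_\mu$, by the definitions of $C$ and $w^h_*$. Lemma 1, applied to each entry, shows that $\sum_t\alpha_t(C_t-C)$ and $\sum_t\alpha_t\xi_t$ converge almost surely. By (3) and the induction hypothesis,

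$$
\|\eta_t\|\le\gamma B^2\|w^{h-1}_t-w^{h-1}_*\|\to0\quad\text{almost surely}.
$$

Lemma 2 gives $e_t\to0$ almost surely. ∎

### 4.2 General Function Approximation

We now let each horizon have its own parameters $w^h$ in an arbitrary function approximator $Q(w^h)$. Write $Q^h_t=Q(w^h_t)$ for $h\ge1$, and $Q^0_t=0$. At time $t$, horizon $h$ is trained toward $TQ^{h-1}_t$, where $T$ is the Bellman optimality operator. The targets lie in a class $\mathcal G$, and the loss is $J(Q,g)=\|g-Q\|$ for some norm on value functions. The following definition and assumption are those of De Asis et al.

**Definition 1.** A function approximator is *$\delta$-strong* if, for every fixed target $g\in\mathcal G$, its learning algorithm is guaranteed to reach loss at most $\delta$ in finitely many steps.

**Assumption 1.** There is a constant $c>0$ such that the algorithm counts as converged for a target whenever one more step would lower the loss by less than $c$.

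We make explicit two conventions on which their argument also relies. A horizon changes its parameters only when it has not converged for its current target. The guarantee in Definition 1 refers to the algorithm with this stopping rule, from any starting point.

**Theorem 2.** *Under Assumption 1, with a $\delta$-strong function approximator, each $w^h_t$ is eventually constant. The final value functions satisfy $\|TQ^{h-1}_*-Q^h_*\|\le\delta$ for $h=1,\dots,H$.*

*Proof.* Suppose that $Q^{h-1}_t=Q^{h-1}_*$ for all $t\ge t_0$, as is the case for $h=1$. From time $t_0$ on, horizon $h$ has the fixed target $g=TQ^{h-1}_*$. Each change of $w^h_t$ lowers the nonnegative loss by at least $c$, so there are at most $J(Q^h_{t_0},g)/c$ further changes. By $\delta$-strongness the loss reaches a value at most $\delta$, and it never increases. Induction on $h$ completes the proof. ∎

The counting of steps comes from the original proof. That proof also compares a surrogate loss with a limiting loss, assuming that $TQ(w)$ is Lipschitz in $w$. Taking "eventually constant" as the induction hypothesis removes both the comparison and the assumption.

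## 5 Discussion and future work

We proved convergence of linear FHQ-learning by induction over the horizons. The proof is short because the maximum over actions is averaged only at the fixed vector $w^{h-1}_*$. Its dependence on the iterates is confined to $\eta_t$, which needs only to tend to zero. For the same reason, the proof applies unchanged if horizon $h$ bootstraps from the freshly updated weights $w^{h-1}_{t+1}$, as in the pseudocode of De Asis et al., or from a periodically refreshed copy of $w^{h-1}_t$.

Like the original theorem, Theorem 1 assumes a fixed behaviour policy and separate weights for each horizon, and it gives no rate. A policy that depends on the weights, or a learned representation shared between horizons, lets later horizons affect earlier ones and breaks the induction. It would be useful to know how much of this feedback can be allowed, and how the rate of convergence depends on $H$.

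## Appendix A: Stability of the ODE

Neither appendix is used in the proofs above. De Asis et al. also assert global asymptotic stability of (5) under their inequality. This too holds without the inequality.

By (3), the right-hand side of (5) is globally Lipschitz, so solutions exist for all time. Put $e^h=w^h-w^h_*$ and $L=\gamma B^2$, and let $2\lambda$ be the least eigenvalue of $C$. Along a solution,

$$
\frac{d}{dt}\|e^h\|^2\le-4\lambda\|e^h\|^2+2L\|e^h\|\|e^{h-1}\|
\le-3\lambda\|e^h\|^2+\frac{L^2}{\lambda}\|e^{h-1}\|^2.
$$

Choose $\theta>0$ with $\theta L^2\le\lambda^2$. Since $e^0=0$, the function $V=\sum_{h=1}^H\theta^h\|e^h\|^2$ satisfies $\dot V\le-2\lambda V$. Hence $w_*$ is globally exponentially stable.

## Appendix B: Linearly Dependent Features

If $C$ is singular, the equilibrium of (5) is not unique, but the iterates still converge almost surely to an equilibrium.

Let $W=(\ker C)^\perp$. For $v\in\ker C$ we have $\mathbb E_\mu[(v\cdot\phi)^2]=0$, so $\phi\in W$ almost everywhere under $\mu$. Since $\pi>0$, the set

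$$
N=\{s:\phi(s,a)\notin W\text{ for some }a\}
$$

has stationary probability zero. By (1), $\Pr(S_t\in N)\le K\rho^t$. These probabilities are summable, so almost surely $S_t\notin N$ for all large $t$.

From then on, the component of each $w^h_t$ in $\ker C$ is constant. The components in $W$ obey (4) with the features projected onto $W$, where $C$ is positive definite. Lemma 2 is applied to individual sample paths and needs (6) only for large $t$. The proof of Theorem 1 therefore shows that these components converge to the equilibrium of the projected system. Finally, $s,s'\notin N$ almost surely under $\mathbb E_\mu$, so the components in $\ker C$ do not affect the right-hand side of (5). The full limit is thus an equilibrium of (5).
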